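# THE DISTANCE BETWEEN M-CONVEX FUNCTIONS IN CONTINUOUS AND IN INTEGER VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how well closed proper M♮-convex functions on $\mathbb R^n$ can be approximated by M♮-convex functions on $\mathbb Z^n$. The error is the Hausdorff distance between the graphs of the subdifferentials, truncated to a cube of radius $R$. The worst-case error is at most $2$ for $n\le2$, and has exact order $\sqrt R$ for every fixed $n\ge3$. Consequently, for $n\ge 3$, scaling does not preserve discrete M♮-convexity even up to an error $o(\sqrt R)$ in this distance.

**Keywords:** Combinatorial optimization, discrete convex analysis, submodular function, discretization, scaling.

## 1. Introduction

M-convexity and L-convexity each come in two versions. Murota's theory [8] concerns functions in integer variables, and Murota–Shioura [9, 10] developed its counterpart in continuous variables. We work with the variants called M♮-convexity and L♮-convexity. An M♮-convex function in $n$ variables is equivalent to an M-convex function in $n+1$ variables.

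Several results suggest that the two versions are very close. Murota–Shioura [11] proved that a closed proper M-convex function is continuous on its effective domain, and that the closure of this domain is an M-convex polyhedron. By a rounding device of Iwata [3], a bounded polyhedron of this kind lies within distance $O(n^2)$ of an integral one. A finite-valued L♮-convex function stays L♮-convex when restricted to $\mathbb Z^n$, and its minimizers move by at most $n$ (see [7] and Lemma 2.5). Moriguchi–Shioura–Tsuchimura [6] proved a similar proximity theorem for a continuous M-convex function whose restriction to $\mathbb Z^n$ is assumed to be M-convex; see [4] for a recent use.

In general, however, restriction to a lattice destroys M-convexity. Even passing from $\mathbb Z^n$ to $2\mathbb Z^n$ does so [5], and the scaling algorithms of Shioura [13] and Tamura [15] are designed around this difficulty. One may hope that a bounded modification always repairs the restriction. Discrete M♮-concave functions are the strong substitutes valuations (see [14]), so this would say that substitutable demand for divisible goods can be reproduced with indivisible goods, up to an error depending only on the number of goods.

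We show that this fails from three variables on, and we find the exact order of the error. For a function $f$ on $\mathbb R^n$ or on $\mathbb Z^n$, let
$$\Gamma(f)=\{(x,p)\mid p\in\mathbb R^n,\ x \text{ minimizes } f(y)-p^{\rm T}y\}$$
be the graph of its subdifferential. We call $p$ a *price*. With $\|\cdot\|$ the maximum norm and $W_R=[-R,R]^{2n}$, put
$$\operatorname{ex}(A,B)=\sup_{a\in A}\inf_{b\in B}\|a-b\|,\qquad d_R(A,B)=\max\{\operatorname{ex}(A\cap W_R,B),\ \operatorname{ex}(B\cap W_R,A)\},$$
where $\operatorname{ex}(\emptyset,B)=0$. This truncated Hausdorff distance is the standard measure of graphical convergence [12]. Define
$$\Delta_n(R)=\sup_f\ \inf_\varphi\ d_R(\Gamma(f),\Gamma(\varphi)),$$
where $f$ ranges over closed proper M♮-convex functions on $\mathbb R^n$, and $\varphi$ over M♮-convex functions on $\mathbb Z^n$.

**Theorem 1.1.** *There are absolute constants $c,R_0>0$ for which the following hold.*

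(i) *If $n\le2$, then $\Delta_n(R)\le2$ for all $R\ge1$.*

(ii) *If $n\ge3$, then $c\sqrt R\le\Delta_n(R)\le21n^3\sqrt R$ for all $R\ge R_0$.*

The function $R^2f(x/R)$ has graph $R\,\Gamma(f)$. Thus, in a fixed window, discretization with mesh $1/R$ has worst-case error of order $R^{-1/2}$ for $n\ge3$. The exponent cannot be improved by fixing the function before refining the mesh.

**Theorem 1.2.** *For every positive function $\omega(R)=o(\sqrt R)$, there is a closed proper M♮-convex function $f$ on $\mathbb R^3$ such that, with $\varphi$ ranging over M♮-convex functions on $\mathbb Z^3$,*
$$\limsup_{R\to\infty}\ \frac{\inf_\varphi d_R(R\,\Gamma(f),\Gamma(\varphi))}{\omega(R)}=+\infty .$$

There is also a purely discrete consequence: scaling by the factor two cannot be repaired.

**Theorem 1.3.** *For each $n\ge3$ there is $c_n>0$ with the following property. For every sufficiently large $R$, some M♮-convex function $\varphi$ on $\mathbb Z^n$ satisfies*
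$$d_R(\tfrac12\Gamma(\varphi),\Gamma(\varphi'))\ge c_n\sqrt R$$
*for all M♮-convex functions $\varphi'$ on $\mathbb Z^n$.*

The upper bound in Theorem 1.1 (ii) adapts Iwata's device to the conjugate function. The main new ingredient is a six-point inequality for consecutive layers of a discrete M♮-convex function (Theorem 3.4), which yields all the lower bounds.

The distance $d_R$ allows prices to be perturbed. The lower bounds therefore also hold when minimizers are compared at equal prices. We do not prove an upper bound under that stricter comparison for $n\ge3$.

## 2. Preliminaries

### 2.1. M♮-convex and L♮-convex functions

Let $N=\{1,\dots,n\}$ and $\widehat N=\{0\}\cup N$. We write $e_1,\dots,e_n$ for the unit vectors of $\mathbb R^n$, put $e_0=0$, and write $\chi_X\in\mathbb R^{\widehat N}$ for the characteristic vector of $X\subseteq\widehat N$. For $x\in\mathbb R^n$ let $\hat x=(-\sum_ix_i,\,x)\in\mathbb R^{\widehat N}$.

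A convex function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *M♮-convex* if, whenever $x,y\in\operatorname{dom}f$ and $i\in\widehat N$ satisfy $\hat x_i>\hat y_i$, there is $j\in\widehat N$ with $\hat x_j<\hat y_j$ such that
$$f(x)+f(y)\ge f(x-\alpha(e_i-e_j))+f(y+\alpha(e_i-e_j))\tag{2.1}$$
for all sufficiently small $\alpha>0$. A function on $\mathbb Z^n$ with nonempty effective domain is *M♮-convex* if it has the same property with $\alpha=1$.

For a function $g$ in $n$ variables, put $\hat g(p_0,p)=g(p-p_0\mathbf 1)$. We identify a price $p$ with $(0,p)$. A convex function $g$ on $\mathbb R^n$, or a function $g$ on $\mathbb Z^n$, is *L♮-convex* if $\hat g$ is submodular:
$$\hat g(p)+\hat g(q)\ge\hat g(p\wedge q)+\hat g(p\vee q).$$

Each of these four classes is closed under adding a linear function and under restriction to a box that meets the effective domain. The conjugate of $f$ is $f^\bullet(p)=\sup_x\{p^{\rm T}x-f(x)\}$.

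### 2.2. Basic facts from discrete convex analysis

**Theorem 2.1** ([10]). *Conjugation is a bijection between closed proper M♮-convex functions and closed proper L♮-convex functions on $\mathbb R^n$.*

For a submodular function $\rho:2^{\widehat N}\to\mathbb R$ with $\rho(\emptyset)=\rho(\widehat N)=0$, let
$$B(\rho)=\{x\in\mathbb R^n\mid \chi_X^{\rm T}\hat x\le\rho(X)\ \ (X\subseteq\widehat N)\}.$$

**Theorem 2.2** ([8, Chapters 4 and 6–8], [2]).

(i) *If $\varphi$ is M♮-convex on $\mathbb Z^n$ with finite effective domain, then $\varphi^\bullet$ is L♮-convex on $\mathbb R^n$.*

(ii) *If $\gamma:\mathbb Z^n\to\mathbb Z$ is L♮-convex, then $\gamma^\bullet$ restricted to $\mathbb Z^n$ is M♮-convex, and $\gamma(k)=\sup_{x\in\mathbb Z^n}\{k^{\rm T}x-\gamma^\bullet(x)\}$.*

(iii) *A point $x\in\operatorname{dom}\varphi$ minimizes an M♮-convex function $\varphi$ on $\mathbb Z^n$ if and only if $\varphi(x)\le\varphi(x-e_i+e_j)$ for all $i,j\in\widehat N$. A point $k$ minimizes an L♮-convex function $\gamma:\mathbb Z^n\to\mathbb R$ if and only if $\hat\gamma(k)\le\hat\gamma(k+\chi_X)$ for all $X\subseteq\widehat N$.*

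(iv) *$B(\rho)$ is the convex hull of its greedy vectors, which are given by the increments of $\rho$ along maximal chains. If $\rho$ is integer-valued, every point of $B(\rho)$ is within distance $1$ of $B(\rho)\cap\mathbb Z^n$.*

The next three lemmas are versions of familiar facts (cf. [7, 8]). We prove them in the forms needed below.

**Lemma 2.3.** *Let $g$ be smooth on a closed box $P\subseteq\mathbb R^n$. Suppose that its Hessian has nonpositive off-diagonal entries and nonnegative row sums on $P$. Then $g$, extended by $+\infty$ outside $P$, is closed proper L♮-convex.*

*Proof.* Diagonal dominance gives convexity. The hypotheses say that all off-diagonal second derivatives of $\hat g$ are nonpositive. The set $\operatorname{dom}\hat g$ is convex and closed under $\wedge$ and $\vee$. Hence, together with $p$ and $q$, it contains the parallelogram with vertices $p\wedge q,\ p,\ p\vee q,\ q$. The two side vectors are nonnegative and have disjoint supports. Integrating the mixed derivative along them gives submodularity. □

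**Lemma 2.4.** *Let $g:\mathbb R^n\to\mathbb R$ be L♮-convex, $p,q\in\mathbb R^{\widehat N}$, $\emptyset\ne X\subsetneq\widehat N$, and $t\ge0$. If*
$$\min_{i\in X}(q_i-p_i)-\max_{i\notin X}(q_i-p_i)\ge t,$$
*then $\hat g(p+t\chi_X)-\hat g(p)\le\hat g(q)-\hat g(q-t\chi_X)$.*

*Proof.* Let $I(z)=\hat g(z+t\chi_X)-\hat g(z)$. By submodularity, $I$ is nonincreasing in the coordinates outside $X$. Since also $I(z)=\hat g(z-t\chi_{\widehat N\setminus X})-\hat g(z)$, it is nondecreasing in the coordinates in $X$. After adding a multiple of $\mathbf 1$ to $q$, the vector $q-t\chi_X-p$ is nonnegative on $X$ and nonpositive elsewhere. Hence $I(p)\le I(q-t\chi_X)$. □

**Lemma 2.5.** *Let $g:\mathbb R^n\to\mathbb R$ be L♮-convex and $D>0$. Every minimizer of $g$ over $\mathbb R^n$ is within distance $nD$ of a minimizer over $D\mathbb Z^n$, and conversely.*

*Proof.* Let $p$ be a minimizer of either kind. Then $\hat g(p+D\chi_X)\ge\hat g(p)$ for all $X$. Take any $q$. If the $n+1$ entries of $q-p$ have range greater than $nD$, there is a gap greater than $D$ between two consecutive entries in sorted order. Let $X$ index the entries above the gap. By Lemma 2.4, replacing $q$ with $q-D\chi_X$ does not increase $\hat g$, and it reduces the range by $D$.

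Thus each $q\in\mathbb R^n$ admits $q'\in q+D\mathbb Z^n$ with $g(q')\le g(q)$ and $\|q'-p\|\le nD$. Both claims follow by compactness. □

## 3. Distance between Continuous and Discrete M♮-convex Functions

Restriction to $\mathbb Z^n$ fails already for quadratic functions.

**Example 3.1.** Let $f(x)=\frac12x^{\rm T}Ax$, where
$$A=\begin{pmatrix}3&2&1\\2&4&2\\1&2&3\end{pmatrix},\qquad A^{-1}=\frac14\begin{pmatrix}2&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix}.$$
By Lemma 2.3 and Theorem 2.1, $f$ is M♮-convex on $\mathbb R^3$. Take $x=e_1+e_3$, $y=e_2$, $i=1$ and $\alpha=1$. The left side of (2.1) is $6$, and the right side is $7$ for both $j=0$ and $j=2$. □

Rounding the conjugate function works in every dimension, and restriction works in dimension at most two.

**Theorem 3.2.** *For every closed proper M♮-convex function $f$ on $\mathbb R^n$ and every $R\ge1$, some M♮-convex function $\varphi$ on $\mathbb Z^n$ satisfies $d_R(\Gamma(f),\Gamma(\varphi))\le21n^3\sqrt R$.*

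*Proof.* See Section 4.1. □

**Theorem 3.3.** *For $n\le2$, the bound in Theorem 3.2 can be replaced by $2$.*

*Proof.* See Section 4.2. □

We now describe the obstruction for $n\ge3$. Let $\varphi$ be M♮-convex on $\mathbb Z^n$ with finite effective domain. By (2.1), the values of $x_3$ on $\operatorname{dom}\varphi$ form an interval of integers. For $s$ in this interval, define the *layer function*
$$\psi_s(u,v)=\max\{ux_1+vx_2-\varphi(x)\mid x\in\mathbb Z^n,\ x_3=s\}.\tag{3.1}$$
Fix $\ell>0$. For $F:\mathbb R^2\to\mathbb R$ and $w\in\mathbb R$, put
$$\begin{aligned}J_w(F)={}&[F(w+\ell,0)-F(w,0)]+[F(w,\ell)-F(w-\ell,0)]\\&-[F(w,-\ell)-F(w-\ell,-\ell)].\end{aligned}\tag{3.2}$$
For a rectangle $Q=[u,u']\times[v,v']$, put
$$\mu(F;Q)=F(u',v)+F(u,v')-F(u,v)-F(u',v').$$
This quantity is additive under subdivision of $Q$, and it is nonnegative if $F$ is submodular. For smooth $F$ it equals $-\int_QF_{uv}$.

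**Theorem 3.4.** *Whenever $\psi_s$ and $\psi_{s+1}$ are defined, we have*
$$J_w(\psi_s-\psi_{s+1})\le\ell+\mu(\psi_s;[w,w+\ell]\times[0,\ell]).$$

*Proof.* See Section 4.3. □

The reason is that the gradient of $\psi_s-\psi_{s+1}$ must be a vertex of the triangle
$$\Sigma=\operatorname{conv}\{(0,0),(1,0),(0,1)\}.$$
In continuous variables, the corresponding gradient may be any point of $\Sigma$. The next example exploits this freedom.

**Example 3.5.** Let
$$H_0(u,v)=\tfrac12u+\tfrac12\max\{v,\ -\operatorname{dist}(u,2\mathbb Z+1)\}.$$
Its gradient takes the values $(0,0)$, $(1,0)$ and $(\frac12,\frac12)$, all in $\Sigma$. It is affine on $v\ge0$. For $\ell=1$ and every even integer $w$, the brackets in (3.2) equal $\frac12$, $1$ and $0$. Hence $J_w(H_0)=\frac32$. □

By Theorem 3.4, a discrete function whose layers differ on average by $H_0$ must have a definite amount of $\mu$ in every period. These amounts add up along a strip in which the continuous function needs very little. This leads to the following statement, where vectors in $\mathbb R^3$ are padded with zeros if $n>3$.

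**Theorem 3.6.** *There are absolute constants $c_0,C_0>0$ with the following property. For each integer $\ell\ge2$ there are a compact box $P\subseteq\mathbb R^3$ and a closed proper L♮-convex function $g$, with effective domain $P$ and smooth on $P$, such that the set*
$$T=\{(\nabla g(p),p)\mid p\in P\}$$
*lies in $W_{C_0\ell^2}$ and satisfies $\operatorname{ex}(T,\Gamma(\varphi))\ge c_0\ell$ for every $n\ge3$ and every M♮-convex function $\varphi$ on $\mathbb Z^n$.*

*Proof.* See Section 4.4. □

To obtain the lower bound in Theorem 1.1, take $\ell=\lfloor\sqrt{R/C_0}\rfloor$ and regard $g$ as a function on $\mathbb R^n$ independent of $p_4,\dots,p_n$. Then $f=g^\bullet$ is closed proper M♮-convex and $T\subseteq\Gamma(f)\cap W_R$. The upper bounds are Theorems 3.2 and 3.3. Theorems 1.2 and 1.3 are derived in Sections 4.5 and 4.6.

## 4. Proofs

### 4.1. Proof of Theorem 3.2

Put $D=\sqrt R$ and $b=R+21n^3D$. If $\operatorname{dom}f$ misses $[-b,b]^n$, take for $\varphi$ the indicator function of an integer point outside this box. Both graphs then miss $W_R$.

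Otherwise, restrict $f$ to the box. This does not change the part of $\Gamma(f)$ with $\|x\|<b$, which is the only part used below. Now $g=f^\bullet$ is finite-valued and L♮-convex.

For $k\in\mathbb Z^{\widehat N}$ define
$$\hat\gamma^0(k)=\hat g(Dk)/D,\qquad \hat\gamma(k)=\lfloor\hat\gamma^0(k)\rfloor+\sum_{0\le i<j\le n}(k_i-k_j)^2 .$$
Both functions are invariant under adding $\mathbf 1$, and $\hat\gamma^0$ is submodular. In the submodular inequality on a unit square, rounding loses less than $2$ and the quadratic term contributes exactly $2$. Hence $\hat\gamma$ is submodular too. The corresponding functions $\gamma^0,\gamma$ on $\mathbb Z^n$ are thus L♮-convex. By Theorem 2.2 (ii), the function $\varphi=D\gamma^\bullet$ on $\mathbb Z^n$ is M♮-convex.

Put $\rho_k(X)=\hat\gamma(k+\chi_X)-\hat\gamma(k)$, and define $\rho^0_k$ in the same way from $\hat\gamma^0$. By Theorem 2.2 (iii), $k$ minimizes $k'\mapsto\gamma(k')-x^{\rm T}k'$ exactly when $x\in B(\rho_k)$. The same holds for $\gamma^0$ and $\rho_k^0$. If $\|k\|\le D+n$, then
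$$|\rho_k(X)-\rho_k^0(X)|\le1+n^2(4\|k\|+1)\le10n^3D .$$
Comparing greedy vectors, we see that $B(\rho_k)$ and $B(\rho^0_k)$ are then at Hausdorff distance at most $20n^3D$.

Let $(x,p)\in\Gamma(f)\cap W_R$. Then $p$ minimizes $q\mapsto g(q)-x^{\rm T}q$. Lemma 2.5 gives $k\in\mathbb Z^n$ with $\|Dk-p\|\le nD$ and $x\in B(\rho_k^0)$. By Theorem 2.2 (iv), there is $y\in B(\rho_k)\cap\mathbb Z^n$ with $\|y-x\|\le21n^3D$. The inequality $\varphi(z)\ge D(k^{\rm T}z-\gamma(k))$ holds for all $z$, with equality at $z=y$. Hence $(y,Dk)\in\Gamma(\varphi)$.

Conversely, let $(y,q)\in\Gamma(\varphi)\cap W_R$. By Theorem 2.2 (iii), the subgradients $r$ of $\varphi/D$ at $y$ are described by integer upper bounds on the differences $r_j-r_i$, where $r_0=0$. Since $q/D$ satisfies these bounds, so does $k=\lfloor q/D\rfloor$. Theorem 2.2 (ii) now gives $\gamma(k)=k^{\rm T}y-\gamma^\bullet(y)$, so that $y\in B(\rho_k)$.

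Choose $x\in B(\rho_k^0)$ with $\|x-y\|\le20n^3D$. By Lemma 2.5 there is $p$ with $(x,p)\in\Gamma(f)$ and $\|p-Dk\|\le nD$. Finally, $\|x\|<b$ and $\|p-q\|\le(n+1)D$. □

### 4.2. Proof of Theorem 3.3

If $\operatorname{dom}f^\bullet$ misses $[-R-1,R+1]^n$, take $\varphi(x)=(R+1)x_1$. Both graphs then miss $W_R$. Otherwise, restrict $f^\bullet$ to this box and conjugate again. This leaves the part of $\Gamma(f)$ with $\|p\|\le R$ unchanged, so we may assume that $f$ is finite-valued.

Let $\varphi$ be the restriction of $f$ to $\mathbb Z^n$. The case $n=1$ is immediate, so let $n=2$.

Suppose that $x\le y$ and $x_1<y_1$. Apply the exchange property to $y$, $x$ and $i=1$. The only possible choice is $j=0$. Hence the right derivative of $f$ along $e_1$ at $x$ is at most its left derivative along $e_1$ at $y$. Integration, continuity and the symmetry of the axiom in the three indices give the following property.

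(∗) For $\{i,j,k\}=\{0,1,2\}$ and $t\ge0$, the increment $f(x+t(e_j-e_i))-f(x)$ does not decrease when $x$ moves in direction $e_j-e_i$ or $e_k-e_i$.

Let $x,y\in\mathbb Z^2$, $\hat x_i>\hat y_i$ and $\hat x_j<\hat y_j$. The vector $\hat x-\hat y$ has just one positive entry or just one negative entry. Interchanging $(x,i)$ and $(y,j)$ if necessary, we have
$$y-x=\alpha(e_j-e_i)+\beta(e_k-e_i),\qquad\alpha\ge1,\ \beta\ge0.$$
Then (∗) gives (2.1) with unit step. Thus $\varphi$ is M♮-convex.

Next let $F(x_1,x_2)=f(x_1,-x_2)$, so that
$$\hat F(p)=f\bigl(p_0(e_2-e_1)+p_1(e_1-e_0)+p_2(e_0-e_2)\bigr).$$
Any two of these three directions have the form $e_j-e_i$ and $-(e_k-e_i)$. By (∗), $\hat F$ is submodular in each pair of variables. Being finite-valued, it is submodular, and $F$ is L♮-convex.

Apply Lemma 2.5 with $D=1$ to $F$ minus a linear function. At every price, each minimizer for $f$ is within distance $2$ of a minimizer for $\varphi$, and conversely. □

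### 4.3. Proof of Theorem 3.4

For $q\in\mathbb R^{N\setminus\{3\}}$ put
$$\Psi_s(q)=\max\Bigl\{\sum_{i\ne3}q_ix_i-\varphi(x)\ \Big|\ x_3=s\Bigr\}.$$
Then $\psi_s(u,v)=\Psi_s(u,v,0,\dots,0)$. By Theorem 2.2 (i), $\Psi_s$ is L♮-convex, and in particular $\psi_s$ is submodular.

The next lemma expresses the known fact that consecutive layers form an elementary quotient (cf. [1]).

**Lemma 4.1.** *The function $h=\psi_s-\psi_{s+1}$ is continuous and piecewise affine, and the gradient of each piece is a vertex of $\Sigma$.*

*Proof.* For generic $q$, the maxima defining $\Psi_s(q)$ and $\Psi_{s+1}(q)$ are attained at unique points $x$ and $y$. Apply the exchange property to $y$, $x$ and $i=3$. For some $j\in\widehat N\setminus\{3\}$,
$$\varphi(y)+\varphi(x)\ge\varphi(y-e_3+e_j)+\varphi(x+e_3-e_j).$$
The two new points lie in layers $s$ and $s+1$ and have sum $x+y$, so they are also maximizers. Uniqueness gives $x=y-e_3+e_j$. Thus every full-dimensional piece of $\Psi_s-\Psi_{s+1}$ has gradient $e_j$ for some $j\in\widehat N\setminus\{3\}$. Restricting to the $(u,v)$-plane proves the claim. □

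We may assume $w=0$. Put $Q=[0,\ell]^2$ and $\lambda=\min\{h(\ell,0),h(0,\ell)\}$. By Lemma 4.1, $h$ is nondecreasing in each variable and $h(u+\ell,v+\ell)\le h(u,v)+\ell$. Hence (3.2) gives $J_0(h)\le h(\ell,0)-h(0,0)+\ell$. Regrouping the six terms gives
$$\begin{aligned}J_0(h)&=[h(0,\ell)-h(0,0)]+[h(\ell,0)-h(0,-\ell)]-[h(-\ell,0)-h(-\ell,-\ell)]\\&\le h(0,\ell)-h(0,0)+\ell.\end{aligned}$$
Therefore $J_0(h)\le\ell+\lambda-h(0,0)$. By monotonicity,
$$\lambda-h(0,0)=\mu(\min\{h,\lambda\};Q).$$
It remains to show that
$$\mu(\min\{h,\lambda\};Q)\le\mu(\psi_s;Q).\tag{4.1}$$

Let $\theta:\mathbb R\to\mathbb R$ be smooth, with $0\le\theta'\le1$ and $\theta''$ bounded. Let a superscript $\tau$ denote convolution with a nonnegative mollifier of radius $\tau$. Since $\psi_s^\tau$ and $\psi_{s+1}^\tau$ are submodular, we have $-h^\tau_{uv}\le-(\psi_s^\tau)_{uv}$, and the right side is nonnegative. Hence
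$$-(\theta\circ h^\tau)_{uv}=-\theta'(h^\tau)h^\tau_{uv}-\theta''(h^\tau)h_u^\tau h_v^\tau\le-(\psi_s^\tau)_{uv}+\|\theta''\|_\infty\,h_u^\tau h_v^\tau .$$
By Lemma 4.1, the product $h^\tau_uh^\tau_v$ lies in $[0,1]$ and tends to $0$ almost everywhere as $\tau\to0$. This is the step that uses integrality. Integrating over $Q$ and letting $\tau\to0$ yields $\mu(\theta\circ h;Q)\le\mu(\psi_s;Q)$. Letting $\theta$ tend uniformly to $\min\{\,\cdot\,,\lambda\}$ proves (4.1). □

### 4.4. Proof of Theorem 3.6

**Construction.** Let $\delta=1/100$, and fix a smooth probability density $\zeta$ supported in $[-\delta,\delta]^2$. With $H_0$ from Example 3.5, put
$$H_1(u,v)=(H_0*\zeta)(u,v+3\delta),\qquad H(u,v)=\ell H_1(u/\ell,v/\ell).$$
Since $H_0$ is $1$-Lipschitz in the maximum norm, $|H_1-H_0|\le4\delta$, and the second derivatives of $H_1$ are bounded. So there is an absolute constant $\kappa\ge1$ for which the following hold.

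(H1) $\nabla H(z)\in\Sigma$ and $|H(z)|\le\|z\|+\ell$ for all $z\in\mathbb R^2$.

(H2) The second derivatives of $H$ are at most $\kappa/(5\ell)$ in absolute value, and vanish where $v\ge-2\delta\ell$.

(H3) $J_w(H)\ge(\frac32-24\delta)\ell\ge\frac54\ell$ for every $w\in2\ell\mathbb Z$.

Choose a smooth concave function $m:\mathbb R\to\mathbb R$ with $m'(v)=1$ for $v\le-2\delta\ell$ and $m(v)=0$ for $v\ge-\delta\ell$. Put
$$K=17\ell,\qquad L=K\ell,\qquad P=[0,L]\times[-L,L]\times[-3L,3L].$$
Define
$$G_s(u,v)=3\kappa(u^2+v^2)-\kappa u\,m(v)-\frac{uv}K-sH(u,v)\qquad(s\in\mathbb R),$$
$$g(u,v,a)=G_0(u,v)+\frac{(a-H(u,v))^2}{2K}\qquad((u,v,a)\in P).$$
Writing $s=(a-H(u,v))/K$, we have $|s|\le5\ell$ on $P$ and
$$\nabla g(u,v,a)=(\nabla G_s(u,v),\,s).\tag{4.2}$$
It follows that $T\subseteq W_{8\kappa L}$, so we may take $C_0=136\kappa$.

**L♮-convexity.** We check the hypotheses of Lemma 2.3. The last row of the Hessian is $(-H_u,-H_v,1)/K$, which satisfies them by (H1). Next,
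$$g_{uv}=-\kappa m'(v)-sH_{uv}-\frac{1-H_uH_v}K .$$
This is nonpositive, because $|sH_{uv}|\le\kappa$ and $m'=1$ wherever $H_{uv}\ne0$. It is also at least $-2\kappa-1/K$. Finally, $g_{uu}\ge5\kappa$, and $g_{vv}\ge5\kappa$ since $u\,m''(v)\le0$ on $P$. The first two row sums are therefore at least $3\kappa-2/K>0$.

**Comparison of the layers.** Let $\varphi$ be M♮-convex on $\mathbb Z^n$, and suppose that
$$\operatorname{ex}(T,\Gamma(\varphi))<\varepsilon\le\ell/300.$$
We shall prove $\varepsilon\ge\ell/(1518\kappa)$, which gives the theorem with $c_0=1/(1518\kappa)$.

Restricting $\varphi$ to a large box retains all points of $\Gamma(\varphi)$ within distance $\varepsilon$ of $T$. We may thus assume that $\operatorname{dom}\varphi$ is finite. By (4.2), $T$ contains points with $x_3=-\ell$ and with $x_3=2\ell$. Hence $\psi_s$ is defined for $s=0,\dots,\ell$.

Put $U=[\ell,L-\ell]\times[-\ell,\ell]$ and $\eta=23\kappa\varepsilon$. We claim that, for $s=0,\dots,\ell$,
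$$\begin{aligned}|\partial_u(\psi_s-G_s)|&\le\eta\quad\text{almost everywhere on }U,\\ |\partial_v(\psi_s-G_s)|&\le\eta\quad\text{almost everywhere on }U\cap\{v\ge0\}.\end{aligned}\tag{4.3}$$

Let $z\in U$ be a point where all layer functions are differentiable, and put $z^+=z+3\varepsilon e_1$. The point $p=(z^+,H(z^+)+Ks)$ belongs to $P$, and $\nabla g(p)=(\nabla G_s(z^+),s)$. Choose $(x,q)\in\Gamma(\varphi)$ within distance $\varepsilon$ of $(\nabla g(p),p)$. Put $t=x_3$, and let $q'$ be $q$ with its third coordinate deleted. Then $|t-s|\le\varepsilon$, and $x$ attains the maximum defining $\Psi_t(q')$.

The first coordinate of $q'-z$ is at least $2\varepsilon$, and the others are at most $\varepsilon$. Convexity, Lemma 2.4 with $X=\{1\}$, and the maximality of $x$ give, in this order,
$$\varepsilon\,\partial_u\psi_t(z)\le\Psi_t(z+\varepsilon e_1)-\Psi_t(z)\le\Psi_t(q')-\Psi_t(q'-\varepsilon e_1)\le\varepsilon x_1 .$$
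By Lemma 4.1, $|\partial_u\psi_s(z)-\partial_u\psi_t(z)|\le\varepsilon$. Also $|\partial_u^2G_s|\le7\kappa$. Hence
$$\partial_u\psi_s(z)\le x_1+\varepsilon\le\partial_uG_s(z^+)+2\varepsilon\le\partial_uG_s(z)+\eta .$$
Using $z-3\varepsilon e_1$ in place of $z^+$, and interchanging the two points in Lemma 2.4, gives the opposite bound.

For $z=(u,v)$ with $v\ge0$, the same argument applies to the second coordinate. Indeed, $3\varepsilon\le\delta\ell$, and $|\partial_v^2G_s|\le7\kappa$ on $v\ge-\delta\ell$. This proves (4.3).

The functions $\psi_s-G_s$ are Lipschitz on $U$. So (4.3) bounds their increments along every horizontal segment in $U$ and every vertical segment in $U\cap\{v\ge0\}$.

**Summation.** For $k=1,\dots,8\ell$, put $w_k=2k\ell$ and $Q_k=[w_k,w_k+\ell]\times[0,\ell]$. The six points in $J_{w_k}$ lie in $U$. The first and third brackets in (3.2) are horizontal increments of length $\ell$. The second is the sum of a horizontal and a vertical increment of length $\ell$ in $\{v\ge0\}$. Hence $|J_{w_k}(\psi_s-G_s)|\le4\eta\ell$.

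Since $G_0-G_\ell=\ell H$, property (H3) gives
$$J_{w_k}(\psi_0-\psi_\ell)\ge\tfrac54\ell^2-8\eta\ell .$$
Summing Theorem 3.4 over $s=0,\dots,\ell-1$, we obtain
$$\sum_{s=0}^{\ell-1}\mu(\psi_s;Q_k)\ge\tfrac14\ell^2-8\eta\ell .\tag{4.4}$$

The squares $Q_k$ are disjoint and lie in the strip $S=[\ell,L-\ell]\times[0,\ell]$. On this strip $-(G_s)_{uv}=1/K$, so $\mu(G_s;S)\le L\ell/K=\ell^2$. Using the submodularity of $\psi_s$, and then (4.3) on the two short sides of $S$, we get
$$\sum_{k=1}^{8\ell}\mu(\psi_s;Q_k)\le\mu(\psi_s;S)\le\ell^2+2\eta\ell .\tag{4.5}$$

Sum (4.4) over $k$ and (4.5) over $s$. The result is
$$2\ell^3-64\eta\ell^2\le\ell^3+2\eta\ell^2 .$$
Thus $\eta\ge\ell/66$, that is, $\varepsilon\ge\ell/(1518\kappa)$. □

### 4.5. Proof of Theorem 1.2

Take $g$, $P$ and $T$ from Theorem 3.6, put $\Lambda=C_0\ell^2$, and define
$$\tilde g_\ell(p)=\min_{q\in P}\{g(q)+\Lambda\|p-q\|_1\}\qquad(p\in\mathbb R^3).$$
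This is the conjugate of the restriction of $g^\bullet$ to $[-\Lambda,\Lambda]^3$. Hence it is L♮-convex, its subgradients have norm at most $\Lambda$, and $\nabla g(p)\in\partial\tilde g_\ell(p)$ for $p\in P$. On $\{p\ge\Lambda\mathbf 1\}$ it is affine with slope $\Lambda\mathbf 1$.

For $j=1,2,\dots$ we choose $\theta_j$, $\ell_j$ and $R_j$ recursively. First put
$$\theta_j=2^{-j-1}/\max\{1,R_1,\dots,R_{j-1}\}.$$
Then choose $\ell_j\ge j+1$ so large that $R_j=C_0\ell_j^2/\theta_j$ satisfies $\ell_j\ge j\,\omega(R_j)$. This is possible because $\omega(R)=o(\sqrt R)$. Let
$$b_j=\theta_j+2\sum_{i<j}\theta_i,\qquad g_j(p)=R_j^{-2}\,\tilde g_{\ell_j}\bigl(R_j(p-b_j\mathbf 1)\bigr).$$
The subgradients of $g_j$ have norm at most $\theta_j$. So $\sum_j(g_j-g_j(0))$ converges to a finite-valued L♮-convex function. Let $f$ be its conjugate.

Write $T_j$ for the set $T$ with parameter $\ell_j$, and let $(x,p)\in R_j^{-1}T_j+(0,b_j\mathbf 1)$. Then $x\in\partial g_j(p)$. For $i<j$ we have $p\ge(b_i+\theta_i)\mathbf 1$, so $\theta_i\mathbf 1\in\partial g_i(p)$. The terms with $i>j$ together contribute a subgradient of norm at most $\sum_{i>j}\theta_i\le1/R_j$. Since $\sum_i\theta_i\le\frac12$, the resulting point of $\Gamma(f)$ lies in $W_1$.

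Consequently, a fixed translate of $T_j$ lies within distance $1$ of $R_j\Gamma(f)\cap W_{R_j}$. Discrete M♮-convexity is preserved by integer translations and by adding linear functions. Rounding the $x$-part of the translation and applying Theorem 3.6 therefore gives
$$d_{R_j}(R_j\Gamma(f),\Gamma(\varphi))\ge c_0\ell_j-2$$
for every M♮-convex $\varphi$. The choice of $\ell_j$ completes the proof. □

### 4.6. Proof of Theorem 1.3

Let $c$ be the constant in Theorem 1.1. Choose an integer $j\ge1$, depending only on $n$, such that $21n^3\,2^{(1-j)/2}\le c/4$. For large $R$, put
$$r=R/2^{j+1},\qquad\sigma=c\sqrt r/4.$$
By Section 3, there is a closed proper M♮-convex function $f$ with $d_r(\Gamma(f),\Gamma(\varphi))\ge4\sigma$ for every discrete M♮-convex $\varphi$.

Suppose that every discrete M♮-convex $\varphi$ admits a discrete M♮-convex $\varphi'$ with $d_R(\frac12\Gamma(\varphi),\Gamma(\varphi'))\le\sigma$. Theorem 3.2 gives $\varphi_j$ with
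$$d_R(2^j\Gamma(f),\Gamma(\varphi_j))\le21n^3\sqrt R.$$
Applying the supposition $j$ times produces $\varphi_{j-1},\dots,\varphi_0$. The sets $A_i=2^{-i}\Gamma(\varphi_i)$ satisfy
$$d_{2r}(\Gamma(f),A_j)\le\sigma,\qquad d_{2r}(A_i,A_{i-1})\le2^{1-i}\sigma\quad(i=1,\dots,j).$$

These bounds add up to less than $3\sigma$, and $3\s. gma<r$ for large $R$. A chain of nearby points starting in $W_r$ therefore stays in $W_{2r}$, and we get $d_r(\Gamma(f),\Gamma(\varphi_0))\le3\sigma$, a contradiction. The theorem follows with $c_n=(c/4)\,2^{-(j+1)/2}$. □
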